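# Learning Infinite-Horizon Average-Reward Linear Mixture MDPs of Known or Unknown Span

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the regret of learning infinite-horizon average-reward linear mixture Markov decision processes (MDPs), both with and without prior knowledge of the span of the optimal bias function $v^*$. Given $H\ge \mathrm{sp}(v^*)$, our algorithm has regret $\widetilde{\mathcal O}(d\sqrt{\mathrm{Var}^*_T}+d^2H)$, where $d$ is the feature dimension and $\mathrm{Var}^*_T$ is the cumulative one-step variance of $v^*$ over $T$ steps. In the worst case the regret is $\mathcal O(d\sqrt{HT}\log T)$ for all $d$, $H$ and $T$, with no additional term. Without a bound on the span, the regret is $\widetilde{\mathcal O}(d\sqrt{(1+\mathrm{sp}(v^*))T}+d^2\mathrm{sp}(v^*)^2)$. We prove that the terms $d^2H$ and $d^2\mathrm{sp}(v^*)^2$ are both necessary up to logarithmic factors. The algorithm runs clipped value iteration over convex likelihood-ratio confidence sets. Its analysis rests on a potential lemma for functions that satisfy a parallelogram inequality.

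## 1 Introduction

Linear mixture MDPs are a basic model for reinforcement learning (RL) with function approximation. The transition kernel is an unknown linear combination of $d$ known features, and one seeks guarantees that do not depend on the numbers of states and actions (Ayoub et al., 2020; Zhou et al., 2021).

In the average-reward setting, Wu et al. (2022) treated communicating MDPs of known diameter. Chae et al. (2025) replaced the diameter by the span $\mathrm{sp}(v^*)$, which can be much smaller. Given $H\ge 2\,\mathrm{sp}(v^*)$, their algorithm UCLK-C has regret
$$\widetilde{\mathcal O}\big(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4}\big).\tag{1}$$
They also derived from the instance of Wu et al. (2022) a lower bound of $\Omega(d\sqrt{\mathrm{sp}(v^*)T})$ for $T\gtrsim d^2\mathrm{sp}(v^*)$.

To our knowledge, (1) is the best available guarantee for this problem. It matches the lower bound only if $H\lesssim d$, $T\gtrsim d^3H^2$, and the span is known up to a constant factor. It also does not improve when transitions have low variance.

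For tabular MDPs, Zamir et al. (2026) recently obtained variance-dependent bounds and showed that not knowing the span has a cost. Their upper and lower bounds on that cost differ by polynomial factors in the number of states. This leads to the following question.

> *What is the optimal regret for average-reward linear mixture MDPs over the full range of the dimension, the span and the horizon, and how does it change when the span is unknown?*

We answer both parts up to logarithmic factors. Table 1 and the list below describe the results.

**Table 1: Regret Upper and Lower Bounds for Average-Reward Linear Mixture MDPs**

| Setting | Regret Upper Bound | Regret Lower Bound |
|---|---|---|
| Known $H$, previous work | Bound (1) (Chae et al., 2025) | $\Omega(d\sqrt{HT})$ (Chae et al., 2025) |
| Known $H$, worst case | $\mathcal O(d\sqrt{HT}\log T)$ (Corollary 1) | Same as above |
| Known $H$, variance-dependent | $\widetilde{\mathcal O}(d\sqrt{\mathrm{Var}_T^*}+d^2H)$ (Theorem 1) | Additive term $\Omega(d^2H/\log d)$ (Theorem 2) |
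| Unknown span | $\widetilde{\mathcal O}(d\sqrt{(1+\mathrm{sp}(v^*))T}+d^2\mathrm{sp}(v^*)^2)$ (Corollary 2) | $\Omega(T)$ until $T=\widetilde\Omega(d^2\mathrm{sp}(v^*)^2)$ (Corollary 3) |

- We introduce likelihood-ratio clipped value iteration (LR-CVI; Algorithm 1). Its regret bound removes the second and third terms of (1) and replaces $HT$ in the first by the cumulative variance of $v^*$. It changes policy $\mathcal O(d\log T)$ times, and its guarantee does not involve the norms of the features or the parameter.
- With a clipping threshold chosen without knowledge of the span, LR-CVI has regret $\widetilde{\mathcal O}(d\sqrt{(1+\mathrm{sp}(v^*))T})$ once $T$ exceeds $\widetilde{\mathcal O}(d^2\mathrm{sp}(v^*)^2)$.
- Any algorithm that learns all instances of span at most $H$ has regret $\Omega(d^2H/\log d)$ on an instance with span $1/2$ and zero variance. Hence both of our additive terms are optimal, jointly in the dimension and the span.
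- We prove a potential lemma (Lemma 5.3) that plays the role of the elliptical potential lemma for Hellinger-type divergences between linear mixtures. It needs no lower bound on the transition probabilities.

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Consider $K$ episodes of a linear mixture MDP with total reward at most one per episode. Kim et al. (2022) and Zhou and Gu (2022) proved regret $\widetilde{\mathcal O}(d\sqrt K+d^2)$, and Zhao et al. (2023) replaced $K$ by the cumulative variance of the optimal value function. These results use resets and value-targeted regression.

Optimistic maximum likelihood was studied by Liu et al. (2022). Wang et al. (2024) showed that it gives variance-dependent episodic bounds, stated in terms of a Hellinger eluder dimension and a bracketing number. We follow their idea of converting Hellinger bounds into variance bounds. The sharp dependence on $d$ comes from Lemma 5.3.

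Our confidence sets are analyzed with the shrinking argument for universal portfolios (Blum and Kalai, 1999), which Lee et al. (2024) applied to generalized linear bandits. We combine it with the standard square-root likelihood-ratio argument (see Zhang, 2006). Sums of losses whose growth lies between linear and quadratic, like the divergence in Section 5, were studied for sparsification by Jambulapati et al. (2024).

**Infinite-Horizon Average-Reward Reinforcement Learning.** Span-dependent regret goes back to Bartlett and Tewari (2009). Span clipping was used in the tabular case by Fruit et al. (2018), and with function approximation by Hong et al. (2025) and Chae et al. (2025). Boone and Zhang (2024) obtained the tabular minimax rate for large $T$ without knowing the span.

The closest results to ours are those of Zamir et al. (2026). With $S$ states and $A$ actions, they prove regret $\widetilde{\mathcal O}(\sqrt{SA\,\mathrm{Var}}+HS^2A)$. For unknown span, they obtain an additive term $\mathrm{sp}(v^*)^2S^3A$ and show that $\mathrm{sp}(v^*)^2SA$ is necessary. We adopt their cumulative variance measure, in undiscounted form, and their device of clipping at a threshold proportional to $\sqrt T$. The standard embedding of tabular models has $d\ge SA$, so their lower bound yields at most a factor $d$. The factor $d^2$ in Theorem 2 needs a different construction.

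## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathrm{sp}(F)=\sup F-\inf F$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms.

**Infinite-Horizon Average-Reward MDP.** An MDP has a state space $\mathcal S$, an action space $\mathcal A$, a known reward $r(s,a)\in[0,1]$, and an unknown transition density $\mathbb P(s'\mid s,a)$. Densities are taken with respect to a reference measure $ds'$, which is the counting measure if $\mathcal S$ is discrete. For infinite spaces we assume, as usual, that maxima over actions are attained and that all selections are measurable.

For bounded $F$, let $[\mathbb PF](s,a)$ and $[\mathbb VF](s,a)$ be the mean and variance of $F(s')$ under $s'\sim\mathbb P(\cdot\mid s,a)$. We assume the Bellman optimality condition: there are $J^*\in[0,1]$ and a bounded function $v^*$ with
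$$J^*+v^*(s)=\max_{a\in\mathcal A}\big\{r(s,a)+[\mathbb Pv^*](s,a)\big\}\qquad\text{for all }s\in\mathcal S.\tag{2}$$
The learner starts from an arbitrary state $s_1$. At time $t$ it chooses $a_t$ and observes $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$. Let $z_t=(s_t,a_t)$ and $\mathcal G_t=\sigma(z_1,\dots,z_t)$. Define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(J^*-r(z_t)\big),\qquad \mathrm{Var}^*_T=\sum_{t=1}^T[\mathbb Vv^*](z_t).$$

**Linear Mixture MDPs.** Our structural assumption is the following.

**Assumption 1.** *The learner knows a feature map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$, integrable in its last argument, and a compact convex set $\Theta\subset\mathbb R^d$. For every $\theta\in\Theta$ and $(s,a)$, the function $\langle\phi(s,a,\cdot),\theta\rangle$ is a probability density. The true density is $\langle\phi(s,a,\cdot),\theta^*\rangle$ for an unknown $\theta^*\in\Theta$.*

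The assumptions of Chae et al. (2025) imply Assumption 1: take $\Theta$ to be the parameters that define a transition kernel and satisfy their norm bound. None of our bounds depends on the size of $\Theta$. We write $\phi_F(s,a)=\int\phi(s,a,s')F(s')ds'$, so that $[\mathbb PF]=\langle\phi_F,\theta^*\rangle$.

Throughout, $T\ge2$, $\delta\in(0,1)$, and
$$\beta=d\log(eT)+\log(1/\delta),\qquad \Lambda=\beta\, d\log(eT)\le d^2\log^2(eT/\delta).$$

## 4 The Proposed Algorithm

LR-CVI proceeds in episodes. Each episode builds a confidence set, computes an optimistic function of bounded span, and acts greedily until enough uncertainty has accumulated.

---

**Algorithm 1: Likelihood-Ratio Clipped Value Iteration (LR-CVI)**

**Input:** horizon $T$, confidence level $\delta$, threshold $H>0$, number of rounds $N\ge1$.

Set $t=1$. For episodes $k=1,2,\dots$, as long as $t\le T$:

1. Set $t_k=t$ and form the confidence set $\mathcal C_k$ in (3).
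2. Set $V^{(0)}=0$ and $V^{(n)}=\Gamma\mathcal T_kV^{(n-1)}$ for $n\in[N]$, with the operators in (4).
3. Set $\rho_k=\frac1N\inf_sV^{(N)}(s)$ and $V_k(\cdot)=\max_{0\le n<N}\{V^{(n)}(\cdot)-n\rho_k\}$.
4. While $t\le T$ and $\sum_{i=t_k}^{t-1}w_i<\beta$:
   - Play $a_t\in\arg\max_a\{r(s_t,a)+\max_{\theta\in\mathcal C_k}\langle\phi_{V_k}(s_t,a),\theta\rangle\}$ and observe $s_{t+1}$.
   - Compute $w_t$ by (5), and increase $t$ by one.

---

Let $K_T$ be the number of episodes, and put $t_{K_T+1}=T+1$. In expressions indexed by $t$, the index $k$ denotes the episode containing $t$.

**Likelihood-Ratio Confidence Sets.** Let $p_t^\theta=\langle\phi(z_t,\cdot),\theta\rangle$ and $p_t=p_t^{\theta^*}$. Define
$$\ell_t(\theta)=\sum_{i<t}\log p_i^\theta(s_{i+1}),\qquad \mathcal C_k=\Big\{\theta\in\Theta:\ \ell_{t_k}(\theta)\ge\max_{\theta'\in\Theta}\ell_{t_k}(\theta')-\beta\Big\}.\tag{3}$$
The function $\ell_t$ is concave and upper semicontinuous, so $\mathcal C_k$ is convex and compact. We measure accuracy by the squared Hellinger distance
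$$h_t(\theta)=\frac12\int\Big(\sqrt{p_t^\theta}-\sqrt{p_t}\Big)^2=1-\int\sqrt{p_t^\theta p_t}.$$

**Lemma 4.1.** *With probability at least $1-2\delta$, every episode $k$ satisfies $\theta^*\in\mathcal C_k$ and $\sum_{t<t_k}h_t(\theta)\le\frac52\beta$ for all $\theta\in\mathcal C_k$.*

We call this event $\mathcal E$.

**Clipped Value Iteration.** The optimistic Bellman operator and the clipping operator are
$$\mathcal T_kV(s)=\max_a\Big\{r(s,a)+\max_{\theta\in\mathcal C_k}\langle\phi_V(s,a),\theta\rangle\Big\},\qquad \Gamma V(s)=\min\{V(s),\ \inf V+H\}.\tag{4}$$
There is no discount factor, and the iterates need not converge. The analysis only needs a one-sided Bellman inequality, which step 3 produces by taking a maximum of shifted iterates. This device comes from nonlinear Perron–Frobenius theory (see Gaubert and Gunawardena, 2004).

**Switching Rule.** At time $t$ the algorithm computes
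$$c_t=\max_{\theta\in\mathcal C_k}\langle\phi_{V_k}(z_t),\theta\rangle,\qquad b_t=c_t-\min_{\theta\in\mathcal C_k}\langle\phi_{V_k}(z_t),\theta\rangle,\qquad \nu_t=\min_{\theta\in\mathcal C_k}\langle\phi_{(V_k-c_t)^2}(z_t),\theta\rangle.$$
Here $b_t$ is the width of the confidence interval for $[\mathbb PV_k](z_t)$, and $\nu_t\ge0$ is a proxy for the variance. It then sets
$$w_t=\frac{b_t^2}{\nu_t+Hb_t},\qquad\text{with }w_t=0\text{ if }b_t=0.\tag{5}$$
Lemma 5.1 below gives $\mathrm{sp}(V_k)\le H$, so $b_t\le H$ and $w_t\le1$. Hence the weights in an episode sum to at most $2\beta$. They sum to at least $\beta$ in every episode except possibly the last.

**Computation.** LR-CVI uses the same kinds of operations as UCLK-C: evaluating $\phi_F$, optimizing over states and actions, and optimizing a linear function over a convex confidence set. As in that work, we treat these operations as exact. The ellipsoidal constraint is replaced by one concave constraint, which costs $\mathcal O(td)$ to evaluate and requires storing the observed features.

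## 5 Regret Analysis of LR-CVI

Our main upper bound is the following.

**Theorem 1.** *Suppose that (2) and Assumption 1 hold and that $H\ge\mathrm{sp}(v^*)$. With probability at least $1-4\delta$, LR-CVI uses $\mathcal O(d\log T)$ episodes and*
$$\mathrm{Regret}(T)=\mathcal O\Big(\sqrt{\Lambda\,\mathrm{Var}^*_T}+\Lambda H+\frac{T\,\mathrm{sp}(v^*)}{N}\Big).$$
*In particular, $N=T$ gives $\mathrm{Regret}(T)=\widetilde{\mathcal O}(d\sqrt{\mathrm{Var}^*_T}+d^2H)$.*

The threshold $H$ does not appear in the leading term. This yields optimal guarantees for both known and unknown span.

**Corollary 1 (Known span).** *If $H\ge\mathrm{sp}(v^*)$ and $N\ge\sqrt{HT}/d$, then with probability at least $1-5\delta$,*
$$\mathrm{Regret}(T)=\mathcal O\big(d\sqrt{HT}\log(T/\delta)\big).$$

**Corollary 2 (Unknown span).** *Set $H=\sqrt{T/\Lambda}$ and $N=T$. If $T\ge\Lambda\,\mathrm{sp}(v^*)^2$, then with probability at least $1-5\delta$ the regret is $\mathcal O(\sqrt{\Lambda(1+\mathrm{sp}(v^*))T})$. Consequently, for every $T$, with the same probability,*
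$$\mathrm{Regret}(T)=\mathcal O\Big(d\sqrt{(1+\mathrm{sp}(v^*))T}\,\log(T/\delta)+d^2\mathrm{sp}(v^*)^2\log^2(T/\delta)\Big).$$

We now give the steps of the argument. The appendices contain the proofs. Put $\varepsilon=\mathrm{sp}(v^*)/N$.

**Lemma 5.1.** *Every episode satisfies $\mathrm{sp}(V_k)\le H$. If $\theta^*\in\mathcal C_k$ and $H\ge\mathrm{sp}(v^*)$, then $\mathcal T_kV_k\ge V_k+J^*-\varepsilon$.*

The action $a_t$ is greedy, so $\mathcal T_kV_k(s_t)=r(z_t)+c_t$. On $\mathcal E$ we have $c_t\le[\mathbb PV_k](z_t)+b_t$. Lemma 5.1 therefore gives
$$J^*-r(z_t)\le\varepsilon+b_t+[\mathbb PV_k](z_t)-V_k(s_t).\tag{6}$$
Summing over $t$, we obtain
$$\mathrm{Regret}(T)\le T\varepsilon+\underbrace{\sum_{t=1}^T\big(V_k(s_{t+1})-V_k(s_t)\big)}_{I_1}+\underbrace{\sum_{t=1}^T\big([\mathbb PV_k](z_t)-V_k(s_{t+1})\big)}_{I_2}+\underbrace{\sum_{t=1}^Tb_t}_{I_3}.\tag{7}$$

**Regret Term $I_1$.** The sum telescopes within each episode, so $I_1\le K_TH$. Bounding $K_T$ is the main step, because it also controls $I_3$.

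Let $E$ be the linear span of $\Theta-\Theta$. For $p\ge0$ and $y\in\mathbb R$, set $\psi_p(y)=y^2/(p+|y|)$, with $\psi_0(0)=0$. For $u\in E$, define
$$g_t(u)=\int\psi_{p_t(s')}\big(\langle\phi(z_t,s'),u\rangle\big)\,ds'.$$
This Hellinger-type divergence is defined on the whole vector space $E$ and is used only in the analysis. Call a measurable function $f:E\to[0,\infty)$ *subquadratic* if
$$f(x+u)+f(x-u)\le2f(x)+2f(u)\qquad\text{for all }x,u\in E.\tag{8}$$
Squared Euclidean norms are subquadratic, and so are nonnegative linear combinations of subquadratic functions.

**Lemma 5.2.** *Each $g_t$ is subquadratic. Moreover, the following hold on $\mathcal E$ for every episode $k$.*

*(a) $\sum_{t<t_k}g_t(u)\le80\beta$ for all $u\in\mathcal C_k-\mathcal C_k$.*

*(b) For each $t$ in episode $k$, there is $u_t\in\mathcal C_k-\mathcal C_k$ with $w_t\le7g_t(u_t)$.*

Thus a completed episode gathers information in directions that earlier data left unresolved. These directions change with $t$, and $g_t$ is not quadratic, so the usual determinant argument does not apply. We use an integral in its place.

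**Lemma 5.3 (Potential lemma).** *Let $\Phi,f_1,\dots,f_n$ be subquadratic on a finite-dimensional space $E$, with $\int_Ee^{-\Phi}<\infty$. Suppose that $u_i\in E$ and $\alpha_i\ge0$ satisfy $\Phi(u_i)\le2$, $f_i(u_i)\ge\alpha_i$ and $\sum_i\alpha_i\le4$. Then*
$$\int_Ee^{-\Phi-\sum_if_i}\le\exp\Big(-\frac1{72}\sum_i\alpha_i\Big)\int_Ee^{-\Phi}.$$

The constant does not depend on the dimension. Each completed episode therefore shrinks a suitable integral by a constant factor, which gives the next bound.

**Lemma 5.4.** *On $\mathcal E$, we have $K_T\le Cd\log(eT)$ and $\sum_{t=1}^Tw_t\le C\Lambda$.*

**Regret Term $I_2$.** This is a martingale whose total conditional variance is $\Sigma_T=\sum_{t=1}^T[\mathbb VV_k](z_t)$.

**Lemma 5.5.** *With probability at least $1-\delta$, we have $I_2\le2\sqrt{\beta\Sigma_T}+\beta H$.*

**Regret Term $I_3$.** On $\mathcal E$, the parameter $\theta^*$ is feasible in the definition of $\nu_t$. Hence
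$$\nu_t\le[\mathbb VV_k](z_t)+\big(c_t-[\mathbb PV_k](z_t)\big)^2\le[\mathbb VV_k](z_t)+Hb_t.$$
By (5), $b_t^2\le w_t([\mathbb VV_k](z_t)+2Hb_t)$. The Cauchy–Schwarz inequality and Lemma 5.4 give
$$I_3\le\sqrt{C\Lambda\,(\Sigma_T+2HI_3)}.\tag{9}$$
It remains to compare $\Sigma_T$ with $\mathrm{Var}_T^*$. As in Zhao et al. (2023) and Zamir et al. (2026), we separate the variance of the optimal function from that of the estimation error.

**Lemma 5.6.** *Suppose that $H\ge\mathrm{sp}(v^*)$. Outside an event of probability at most $\delta$, the event $\mathcal E$ implies*
$$\Sigma_T\le2\,\mathrm{Var}_T^*+16H(I_3+T\varepsilon)+16K_TH^2+128H^2\log(1/\delta).$$

Solving this inequality together with (9) proves Theorem 1; see Appendix C.6.

## 6 Regret Lower Bound

We construct two families of MDPs that agree until the learner passes a lock. Passing it takes about $H$ steps when the combination is known, and at least order $d^2H/\log d$ steps when it is not. Only in one family is passing it worthwhile. Each stage of the lock is a hypercube linear bandit of the kind used by Wu et al. (2022), and all stages share one parameter.

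Let $d\ge1002$ and $H\ge18\log d$. Set
$$m=d-2,\qquad L=\lceil8\log m\rceil,\qquad\tau=2L/H\le1.$$
The states are $x_0,\dots,x_L$ and $x_\star$, and the initial state is $x_0$. The action space is $\{-1,1\}^m\cup\{\mathsf{quit}\}$. For $\sigma\in\{-1,1\}^m$ and $\xi\in\{0,1\}$, define $M_{\sigma,\xi}$ as follows.

- In every state, $\mathsf{quit}$ gives reward $1/2$ and leads to $x_0$. Every other action gives reward $1$ at $x_\star$ and reward $0$ elsewhere.
- At $x_i$ with $i<L$, an action $a\in\{-1,1\}^m$ leaves the state unchanged with probability $1-\tau$. Otherwise a *trial* occurs. It succeeds with probability
$$P_\sigma(a)=\frac12+\frac{\langle a,\sigma\rangle}{2m}.$$
A success leads to $x_{i+1}$ and a failure leads to $x_0$.
- At $x_L$ and $x_\star$, an action $a\in\{-1,1\}^m$ leads to $x_\star$ if $\xi=1$ and to $x_0$ if $\xi=0$.

These MDPs are weakly communicating and share a $d$-dimensional feature map. They also satisfy the norm conditions of Chae et al. (2025), with $\|\theta^*\|_2\le3$ (Appendix D.1).

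**Theorem 2.** *Each $M_{\sigma,0}$ has $\mathrm{sp}(v^*)=1/2$ and $[\mathbb Vv^*]\equiv0$. Each $M_{\sigma,1}$ has $\mathrm{sp}(v^*)\le H$. Let $c_0=10^{-6}$. For every $T$ and every algorithm, even one that knows $T$, $H$ and both families, at least one of the following holds:*
$$\max_\sigma\mathbb E_{\sigma,0}[\mathrm{Regret}(T)]\ge\frac{c_0\,d^2H}{\log d}\qquad\text{or}\qquad\max_\sigma\mathbb E_{\sigma,1}[\mathrm{Regret}(T)]\ge\frac{3T}8.$$

An algorithm with sublinear regret on all instances of span at most $H$ avoids the second alternative for large $T$. It must then pay $\Omega(d^2H/\log d)$ on an instance with $\mathrm{Var}_T^*=0$. The additive term in Theorem 1 is therefore optimal up to logarithmic factors.

The same dichotomy applies to algorithms that are not told the span.

**Corollary 3.** *Let $d\ge1002$ and $\kappa\ge1$. Suppose that an algorithm has expected regret at most $\kappa d\sqrt T$ at horizon $T$ on all $d$-dimensional instances with $\mathrm{sp}(v^*)\le1$. If $H\ge18\log d$ and*
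$$T<\frac{c_0^2\,d^2H^2}{\kappa^2\log^2d},$$
*then its expected regret is at least $3T/8$ on some instance with $\mathrm{sp}(v^*)\le H$.*

Indeed, the condition on $T$ says that $\kappa d\sqrt T<c_0d^2H/\log d$, which excludes the first alternative of Theorem 2. So an algorithm that is nearly minimax optimal for constant span has linear worst-case regret until $T=\widetilde\Omega(d^2\mathrm{sp}(v^*)^2)$. Corollary 2 attains the minimax rate from that point on. With known span, the corresponding time is $\widetilde{\mathcal O}(d^2\mathrm{sp}(v^*))$ by Corollary 1.

## 7 Conclusion

For average-reward linear mixture MDPs with a known span bound, LR-CVI attains the minimax rate without restrictions on the dimension, span or horizon, and it adapts to the variance of the optimal bias function. Without a span bound, it reaches the minimax rate after $\widetilde{\mathcal O}(d^2\mathrm{sp}(v^*)^2)$ steps, and this delay is necessary.

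The optimal logarithmic factors remain open. Our analysis uses a convex finite-dimensional family of transition densities, so it does not extend directly to linear MDPs.

## Appendix A: Confidence Sets

We prove Lemma 4.1. Almost surely $p_t(s_{t+1})>0$ for all $t$, so $\ell_t(\theta^*)$ is finite. For $\theta\in\Theta$, set
$$R_t(\theta)=e^{\ell_t(\theta)-\ell_t(\theta^*)},\qquad M_t(\theta)=\sqrt{R_t(\theta)}\,\exp\Big(\sum_{i<t}h_i(\theta)\Big).$$
Given $\mathcal G_t$, the ratio $p_t^\theta(s_{t+1})/p_t(s_{t+1})$ has mean at most $1$. Its square root has mean $1-h_t(\theta)\le e^{-h_t(\theta)}$. Thus $R_t(\theta)$ and $M_t(\theta)$ are nonnegative supermartingales starting at $1$.

The same holds for their averages under the uniform distribution $\lambda$ on $\Theta$, taken within its affine hull. By Ville's maximal inequality, with probability at least $1-2\delta$,
$$\int R_t\,d\lambda\le1/\delta\quad\text{and}\quad\int M_t\,d\lambda\le1/\delta\qquad\text{for all }t\in[T].\tag{10}$$

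Assume (10), and fix $t\in[T]$, $\theta\in\Theta$ and $0<\alpha\le1/T$. The set $(1-\alpha)\theta+\alpha\Theta$ lies in $\Theta$ and has $\lambda$-measure at least $\alpha^d$. Let $\theta'=(1-\alpha)\theta+\alpha\theta''$ be a point of this set. Then $p_i^{\theta'}\ge(1-\alpha)p_i^\theta$, so
$$R_t(\theta')\ge(1-1/T)^{T-1}R_t(\theta)\ge e^{-1}R_t(\theta).$$
Taking $\alpha=1/T$ and using (10) gives
$$\ell_t(\theta)-\ell_t(\theta^*)\le1+d\log T+\log(1/\delta)\le\beta.$$
This holds for every $\theta$, so $\theta^*\in\mathcal C_k$ for every $k$.

Next, $\sqrt{p_i^{\theta'}}\le\sqrt{p_i^\theta}+\sqrt{\alpha p_i^{\theta''}}$ implies $h_i(\theta')\ge h_i(\theta)-\sqrt\alpha$. With $\alpha=1/T^2$ we get $M_t(\theta')\ge e^{-3/2}M_t(\theta)$. Hence (10) gives
$$\frac12\big(\ell_t(\theta)-\ell_t(\theta^*)\big)+\sum_{i<t}h_i(\theta)\le\frac32+2d\log T+\log(1/\delta)\le2\beta.$$
For $t=t_k$ and $\theta\in\mathcal C_k$, the first term is at least $-\beta/2$. This proves the second claim. ∎

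## Appendix B: Value Iteration with Clipping

We prove Lemma 5.1. Each $V^{(n)}$ has span at most $H$. Adding constants and taking pointwise maxima preserve this property, so $\mathrm{sp}(V_k)\le H$.

The operator $\mathcal U=\Gamma\mathcal T_k$ is monotone and commutes with adding constants, because every $\theta\in\mathcal C_k$ defines a transition kernel. It also satisfies $\mathcal UV\le\mathcal T_kV$. Therefore
$$\mathcal T_kV_k\ge\mathcal UV_k\ge\max_{0\le n<N}\{V^{(n+1)}-n\rho_k\}=\rho_k+\max_{1\le n\le N}\{V^{(n)}-n\rho_k\}\ge\rho_k+V_k.$$
The last step uses $V^{(N)}-N\rho_k\ge0=V^{(0)}$.

Now suppose that $\theta^*\in\mathcal C_k$ and $H\ge\mathrm{sp}(v^*)$. By (2), $\mathcal T_kv^*\ge v^*+J^*$, and hence
$$\mathcal Uv^*\ge\Gamma(v^*+J^*)=v^*+J^*.$$
Since $V^{(0)}\ge v^*-\sup v^*$, induction gives $V^{(N)}\ge v^*-\sup v^*+NJ^*$. It follows that $\rho_k\ge J^*-\varepsilon$. ∎

## Appendix C: Regret Analysis and Proofs

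### C.1 Proof of Lemma 5.2: Properties of the Divergence

Write $\psi_p(y)=\chi(y^2)$, where $\chi(x)=x/(p+\sqrt x)$ and $\chi(0)=0$. For $x>0$,
$$\chi'(x)=\frac1{2(p+\sqrt x)}+\frac p{2(p+\sqrt x)^2},$$
which is decreasing. So $\chi$ is concave, and therefore subadditive. It follows that
$$\psi_p(y+y')+\psi_p(y-y')\le2\chi(y^2+y'^2)\le2\psi_p(y)+2\psi_p(y').$$
Integrating shows that $g_t$ is subquadratic.

**Part (a).** For $p,q\ge0$, we have $p+|q-p|\ge\max\{p,q\}\ge(\sqrt p+\sqrt q)^2/4$. Hence $\psi_p(q-p)\le4(\sqrt q-\sqrt p)^2$, which gives $g_t(\theta-\theta^*)\le8h_t(\theta)$. By (8) and nonnegativity,
$$g_t(\theta-\theta')\le2g_t(\theta-\theta^*)+2g_t(\theta'-\theta^*)\le16h_t(\theta)+16h_t(\theta').$$
For $\theta,\theta'\in\mathcal C_k$, sum over $t<t_k$ and apply Lemma 4.1.

**Part (b).** We first show that for every $u\in E$ and every $F$ with $|F|\le R$,
$$|\langle\phi_F(z_t),u\rangle|\le\sqrt{2g_t(u)\,[\mathbb PF^2](z_t)}+2Rg_t(u).\tag{11}$$
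Let $y=\langle\phi(z_t,\cdot),u\rangle$. On $\{0<|y|\le p_t\}$ we have $y^2/p_t\le2\psi_{p_t}(y)$. By Cauchy–Schwarz, the integral of $|Fy|$ over this set is at most the first term of (11). On $\{|y|>p_t\}$ we have $|y|\le2\psi_{p_t}(y)$, which gives the second term.

Let $\theta^+$ and $\theta^-$ maximize and minimize $\langle\phi_{V_k}(z_t),\theta\rangle$ over $\mathcal C_k$, and let $\theta^0$ attain $\nu_t$. Put
$$g=\max\{g_t(\theta^+-\theta^-),\ g_t(\theta^*-\theta^0)\},\qquad F=V_k-c_t,\qquad S=[\mathbb PF^2](z_t).$$
On $\mathcal E$ both directions lie in $\mathcal C_k-\mathcal C_k$, so it suffices to show that $w_t\le7g$.

Since $c_t$ is an average of $V_k$, we have $|F|\le H$. Applying (11) to $F^2$ and $\theta^*-\theta^0$ gives
$$S-\nu_t\le\sqrt{2gH^2S}+2H^2g\le S/2+3H^2g.$$
Thus $S\le2\nu_t+6H^2g$.

Both $\theta^+$ and $\theta^-$ define densities, so $b_t=\langle\phi_F(z_t),\theta^+-\theta^-\rangle$. By (11), $b_t\le\sqrt{2gS}+2Hg$. Multiply by $b_t$ and use $b_t\sqrt{2gS}\le b_t^2/2+gS$ to obtain
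$$b_t^2\le2gS+4Hgb_t\le4g\nu_t+12H^2g^2+4Hgb_t.$$
If $b_t\le4Hg$, then $w_t\le b_t/H\le4g$. Otherwise $12H^2g^2\le3Hgb_t$, and so $b_t^2\le7g(\nu_t+Hb_t)$. In both cases $w_t\le7g$. ∎

### C.2 Proof of Lemma 5.3: The Potential Lemma

Let $\mu$ be the probability measure on $E$ with density proportional to $e^{-\Phi}$. Let $A_i=\{x:f_i(x)\ge\alpha_i/4\}$. We claim that $\mu(A_i)\ge1/9$.

Write $u_i=(x+u_i)-x=x-(x-u_i)$. By (8) and nonnegativity, for each choice of sign,
$$\alpha_i\le f_i(u_i)\le2f_i(x)+2f_i(x\pm u_i).$$
So if $x\notin A_i$, then both $x+u_i$ and $x-u_i$ belong to $A_i$.

By the arithmetic–geometric mean inequality and (8) for $\Phi$,
$$e^{-\Phi(x+u_i)}+e^{-\Phi(x-u_i)}\ge2e^{-\Phi(x)-\Phi(u_i)}\ge2e^{-2}e^{-\Phi(x)}.$$
Integrate over $x\notin A_i$. Translation invariance of Lebesgue measure gives $2\mu(A_i)\ge2e^{-2}(1-\mu(A_i))$. Hence $\mu(A_i)\ge1/(1+e^2)\ge1/9$.

Let $Y=\frac14\sum_i\alpha_i\mathbf 1_{A_i}$. Then $0\le Y\le1$ and $Y\le\sum_if_i$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
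$$\mathbb E_\mu e^{-\sum_if_i}\le1-\frac12\mathbb E_\mu Y\le1-\frac1{72}\sum_i\alpha_i\le\exp\Big(-\frac1{72}\sum_i\alpha_i\Big).\qquad∎$$

### C.3 Proof of Lemma 5.4: The Number of Episodes

If $E=\{0\}$, all weights vanish and there is one episode. Otherwise $\Theta-\Theta$ is a symmetric convex body in $E$. By John's ellipsoid theorem, there is a Euclidean norm on $E$ with
$$\{\|u\|\le1/\sqrt d\}\subseteq\Theta-\Theta\subseteq\{\|u\|\le1\}.$$
Two densities are at $L_1$-distance at most $2$. By homogeneity, for all $u\in E$,
$$g_t(u)\le\int|\langle\phi(z_t,s'),u\rangle|\,ds'\le2\sqrt d\,\|u\|.$$

For $k\in[K_T]$, define
$$\Phi_k(u)=\|u\|^2+\frac1{80\beta}\sum_{t<t_k}g_t(u),\qquad Z_k=\int_Ee^{-\Phi_k}.$$
Then $\Phi_1(u)=\|u\|^2$. Since $\beta\ge d$,
$$\Phi_k(u)\le\|u\|^2+T\|u\|\le(1+T^2)\|u\|^2+\tfrac14.$$
Comparing Gaussian integrals gives
$$\log(Z_1/Z_{K_T})\le\tfrac14+\tfrac d2\log(1+T^2)\le d\log(eT).\tag{12}$$

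Now assume $\mathcal E$ and fix $k<K_T$. For $t$ in episode $k$, take $u_t$ from Lemma 5.2(b), and set $f_t=g_t/(80\beta)$ and $\alpha_t=w_t/(560\beta)$. Then $f_t(u_t)\ge\alpha_t$. Lemma 5.2(a) and $\|u_t\|\le1$ give $\Phi_k(u_t)\le2$. By the switching rule, the sum of the $\alpha_t$ over the episode lies in $[1/560,2/560]$.

Lemma 5.3 therefore gives $Z_{k+1}\le e^{-1/40320}Z_k$. Together with (12), this yields $K_T\le1+40320\,d\log(eT)$. Finally, $\sum_tw_t\le2\beta K_T\le C\Lambda$. ∎

### C.4 Proof of Lemma 5.5: The Martingale Term

We use a standard form of Freedman's inequality. Let $X_t$ be $\mathcal G_{t+1}$-measurable, with $|X_t|\le R$ and $\mathbb E[X_t\mid\mathcal G_t]=0$. For fixed $\eta\in(0,1/R]$, with probability at least $1-\delta$,
$$\sum_{t=1}^TX_t\le\eta\sum_{t=1}^T\mathbb E[X_t^2\mid\mathcal G_t]+\frac{\log(1/\delta)}\eta.\tag{13}$$
This follows from $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality.

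Apply (13) to the summands of $I_2$, with $R=H$, $\eta=1/(Hj)$ and failure probability $\delta/T$, for each $j\in[T]$. Since $\log(T/\delta)\le\beta$, with probability at least $1-\delta$,
$$I_2\le\frac{\Sigma_T}{Hj}+Hj\beta\qquad\text{for all }j\in[T].$$
Choose $j=\max\{1,\lceil\sqrt{\Sigma_T/\beta}/H\rceil\}$. This is at most $T$ because $\Sigma_T\le TH^2$ and $\beta\ge1$. The claim follows. ∎

### C.5 Proof of Lemma 5.6: The Variance Term

We start with a total variance bound.

**Lemma C.1.** *Let $W_t:\mathcal S\to[0,R]$ be $\mathcal G_t$-measurable. Suppose that $[T]$ splits into $K$ intervals, possibly random, on each of which $W_t$ is the same function. With probability at least $1-\delta$,*
$$\sum_{t=1}^T[\mathbb VW_t](z_t)\le4R\sum_{t=1}^T\big(W_t(s_t)-[\mathbb PW_t](z_t)\big)_++2KR^2+16R^2\log(1/\delta).$$

*Proof.* We may assume that $R>0$. Write
$$[\mathbb VW_t](z_t)=\big([\mathbb PW_t^2](z_t)-W_t^2(s_{t+1})\big)+\big(W_t^2(s_{t+1})-W_t^2(s_t)\big)+\big(W_t^2(s_t)-[\mathbb PW_t](z_t)^2\big).$$
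The first term is a martingale difference bounded by $R^2$. Its conditional variance is at most $4R^2[\mathbb VW_t](z_t)$, since squaring is $2R$-Lipschitz on $[0,R]$. By (13) with $\eta=1/(8R^2)$, these terms sum to at most
$$\tfrac12\sum_t[\mathbb VW_t](z_t)+8R^2\log(1/\delta).$$
The second terms telescope to at most $KR^2$. Each third term is at most $2R(W_t(s_t)-[\mathbb PW_t](z_t))_+$. Rearranging proves the lemma. ∎

Apply Lemma C.1 to $W_t=V_k-v^*-\inf(V_k-v^*)$, with $R=2H$ and $K=K_T$. On $\mathcal E$, (6) and (2) give
$$V_k(s_t)-[\mathbb PV_k](z_t)\le r(z_t)-J^*+\varepsilon+b_t,\qquad v^*(s_t)-[\mathbb Pv^*](z_t)\ge r(z_t)-J^*.$$
Subtracting yields $W_t(s_t)-[\mathbb PW_t](z_t)\le\varepsilon+b_t$. Hence
$$\sum_t[\mathbb VW_t](z_t)\le8H(I_3+T\varepsilon)+8K_TH^2+64H^2\log(1/\delta).$$
Lemma 5.6 follows from $[\mathbb VV_k]\le2[\mathbb Vv^*]+2[\mathbb VW_t]$. ∎

### C.6 Completing the Proofs of Theorem 1 and Corollaries 1 and 2

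**Theorem 1.** With probability at least $1-4\delta$, the event $\mathcal E$ and the conclusions of Lemmas 5.5 and 5.6 all hold. Set $X=I_3+T\varepsilon+\Lambda H$. Since $K_T\le C\Lambda$ and $\log(1/\delta)\le\beta\le\Lambda$, Lemma 5.6 gives
$$\Sigma_T+2HI_3\le C(\mathrm{Var}_T^*+HX).\tag{14}$$
Substituting into (9), we get
$$X\le C\sqrt{\Lambda\,\mathrm{Var}_T^*}+C\sqrt{\Lambda HX}+T\varepsilon+\Lambda H.$$
Since $C\sqrt{\Lambda HX}\le X/2+C^2\Lambda H/2$, it follows that
$$X\le C\big(\sqrt{\Lambda\,\mathrm{Var}_T^*}+\Lambda H+T\varepsilon\big).$$
Moreover, $I_1\le K_TH\le CX$. Lemma 5.5, (14) and $\Lambda H\le X$ give $I_2\le C\sqrt{\Lambda\,\mathrm{Var}_T^*}+CX$. The regret bound follows from (7), and the bound on the number of episodes is Lemma 5.4. ∎

For the corollaries, apply Lemma C.1 to the fixed function $W=\sup v^*-v^*$, with $R=\mathrm{sp}(v^*)$ and $K=1$. By (2), $W(s_t)-[\mathbb PW](z_t)\le J^*-r(z_t)\le1$. So with probability at least $1-\delta$,
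$$\mathrm{Var}_T^*\le4\,\mathrm{sp}(v^*)T+16\,\mathrm{sp}(v^*)^2\beta.$$
Thus, whenever $H\ge\mathrm{sp}(v^*)$, with probability at least $1-5\delta$,
$$\mathrm{Regret}(T)\le C\big(\sqrt{\Lambda\,\mathrm{sp}(v^*)T}+\Lambda H+T\varepsilon\big).\tag{15}$$

**Corollary 1.** The choice of $N$ gives $T\varepsilon\le d\sqrt{HT}\le\sqrt{\Lambda HT}$. If $T\ge\Lambda H$, then $\Lambda H\le\sqrt{\Lambda HT}$, and (15) gives the result. If $T<\Lambda H$, then $\mathrm{Regret}(T)\le T\le\sqrt{\Lambda HT}$. ∎

**Corollary 2.** If $T\ge\Lambda\,\mathrm{sp}(v^*)^2$, then $H\ge\mathrm{sp}(v^*)$. In this case (15) applies, with $T\varepsilon\le\Lambda H=\sqrt{\Lambda T}$. Otherwise $\mathrm{Regret}(T)\le T<\Lambda\,\mathrm{sp}(v^*)^2$. ∎

## Appendix D: Proof of the Regret Lower Bound

### D.1 Features and Bias Functions

Let $\phi^{(1)}$ be the transition kernel obtained by putting $\sigma=0$ and $\xi=0$ in the construction. For $a\ne\mathsf{quit}$, set
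$$\phi^{(2)}(s,a,\cdot)=\mathbf 1_{x_\star}-\mathbf 1_{x_0}\quad(s\in\{x_L,x_\star\}),\qquad\phi^{(3)}(x_i,a,\cdot)=\frac{\tau a}{2\sqrt m}\big(\mathbf 1_{x_{i+1}}-\mathbf 1_{x_0}\big)\quad(i<L).$$
Both vanish in all other cases. Then $M_{\sigma,\xi}$ is a linear mixture MDP with
$$\phi=\tfrac23\big(\phi^{(1)},\phi^{(2)},\phi^{(3)}\big),\qquad\theta^*=\tfrac32\big(1,\xi,\sigma/\sqrt m\big).$$
We have $\|\theta^*\|_2\le3$, and $\|\phi_F\|_2\le\frac23\sqrt{1+1+1/4}=1$ for every $F:\mathcal S\to[0,1]$. Assumption 1 holds with $\Theta$ the convex hull of these parameters.

For $\xi=0$, take $J^*=1/2$ and $v^*=\frac12\mathbf 1_{x_\star}$. No transition enters $x_\star$, so $[\mathbb Pv^*]\equiv[\mathbb Vv^*]\equiv0$, and (2) holds.

For $\xi=1$, take $J^*=1$, $v^*(x_\star)=0$ and $v^*(x_i)=-1-(L-i)/\tau$. In every state, the action $a=\sigma$ satisfies $r+[\mathbb Pv^*]=1+v^*$. Any other $a\in\{-1,1\}^m$ has the same reward and can only move probability to $x_0$, where $v^*$ is smallest. The action $\mathsf{quit}$ has value $1/2+v^*(x_0)\le1+v^*(s)$. So (2) holds, and $\mathrm{sp}(v^*)=1+H/2\le H$.

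### D.2 The Number of Trials Needed to Pass the Lock

**Lemma D.1.** *Let $m\ge1000$, $n=\lfloor m^2/1000\rfloor$, and let $\sigma$ be uniform on $\{-1,1\}^m$. A randomized procedure adaptively chooses $A_1,\dots,A_n\in\{-1,1\}^m$. After choosing $A_j$, it observes $Y_j\sim\mathrm{Bernoulli}(P_\sigma(A_j))$. Then the sequence $Y_1,\dots,Y_n$ contains $L$ consecutive ones with probability at most $1/8$.*

*Proof.* Consider a truncated experiment in which $P_\sigma(a)$ is replaced by its projection onto $[1/4,3/4]$. Couple the two experiments by using the same $\sigma$, the same internal randomness $U$, and the same uniform variables to generate the responses. They agree unless the following event occurs in the truncated experiment:
$$\mathcal F=\{|\langle A_j,\sigma\rangle|>m/2\text{ for some }j\le n\}.$$
In the truncated experiment, a run of $L$ ones has probability at most $n(3/4)^L\le nm^{-2}\le10^{-3}$. It therefore suffices to show that $\Pr(\mathcal F)\le1/10$ there.

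Let $O=(U,Y_1,\dots,Y_n)$ be the transcript of the truncated experiment. It determines all the $A_j$. Flipping one coordinate of $\sigma$ changes each response probability by at most $1/m$. The Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the relative entropy between the laws of $O$ under two neighboring sign vectors is at most $16n/(3m^2)$.

By convexity of relative entropy, the conditional mutual information $I(\sigma_i;O\mid\sigma_{-i})$ obeys the same bound. The coordinates of $\sigma$ are independent and conditioning reduces entropy, so
$$I(\sigma;O)=\sum_{i=1}^mI(\sigma_i;O\mid\sigma_1,\dots,\sigma_{i-1})\le\sum_{i=1}^mI(\sigma_i;O\mid\sigma_{-i})\le\frac{16n}{3m}\le\frac m{180}.$$

Let $Q$ be the product of the marginal laws of $\sigma$ and $O$. Hoeffding's inequality and a union bound give
$$Q(\mathcal F)\le2ne^{-m/8}\le e^{-m/10},$$
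where we used $2n\le m^2\le e^{m/40}$. Data processing applied to the indicator of $\mathcal F$ gives
$$\Pr(\mathcal F)\log\frac1{Q(\mathcal F)}\le I(\sigma;O)+\log2.$$
Hence $\Pr(\mathcal F)\le1/18+(10\log2)/m<1/10$. ∎

### D.3 Completing the Proof of Theorem 2

The claims about $v^*$ were proved in Appendix D.1. Suppose that the first alternative fails. Draw $\sigma$ uniformly and run the algorithm on $M_{\sigma,0}$.

The state $x_\star$ is never visited, so the regret equals half the number of actions other than $\mathsf{quit}$. Each such action causes a trial with conditional probability at most $\tau$. The number $N_{\mathrm{tr}}$ of trials therefore satisfies $\mathbb E N_{\mathrm{tr}}\le2\tau c_0d^2H/\log d$. With $n$ as in Lemma D.1, Markov's inequality and $L\le9\log d$ give
$$\Pr(N_{\mathrm{tr}}>n)\le\frac{1000}{m^2}\cdot\frac{4Lc_0d^2}{\log d}\le36000\,c_0\,\frac{d^2}{m^2}<\frac18.$$

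Draw in advance the algorithm's internal randomness and the coins that decide whether each step is a trial. These are independent of $\sigma$. Together with the trial outcomes, they determine the trajectory. Hence the first $n$ trials form a procedure as in Lemma D.1, where we add arbitrary queries if fewer than $n$ trials occur.

Let $\mathcal R$ be the event that $s_t=x_L$ for some $t\le T$. Reaching $x_L$ requires $L$ consecutive successful trials. Lemma D.1 therefore gives
$$\Pr(\mathcal R)\le\Pr(N_{\mathrm{tr}}>n)+\tfrac18\le\tfrac14.$$
Fix $\sigma$ with $\Pr_{\sigma,0}(\mathcal R)\le1/4$.

Under $M_{\sigma,0}$ and $M_{\sigma,1}$, the trajectory has the same law up to the first visit to $x_L$. So $\Pr_{\sigma,1}(\mathcal R)\le1/4$ as well. In $M_{\sigma,1}$ we have $J^*=1$, so the regret is always nonnegative. Outside $\mathcal R$, every reward is at most $1/2$ and the regret is at least $T/2$. We conclude that
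$$\mathbb E_{\sigma,1}[\mathrm{Regret}(T)]\ge\frac34\cdot\frac T2=\frac{3T}8.\qquad∎$$
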